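# Environmental index of nonlinear long-memory processes: existence and microscopic derivation under weak ambiguity or weak nonlinearity

Claude

*Autonomous unpublished manuscript*

***Abstract***

Yoshioka and Hamagami defined an environmental index for long-memory processes as the equilibrium value of a robust control problem with a nonexponential discount. They solved it for linear dynamics, passed formally from finitely many sites to a continuum, and conjectured that this correspondence holds for more complex dynamics. We prove it in two cases for analytic, possibly seasonal, nonlinear growth, detachment and damage. In the first, the nonlinearity may be strong, the benchmark dynamics satisfy a stability condition, and the uncertainty aversion is small. In the second, the uncertainty-aversion constant is any number in $(0,1)$ and the nonlinearity is small on a sufficiently wide complex neighborhood. In both cases, the infinite-dimensional extended Hamilton–Jacobi–Bellman system has a classical solution. Solutions of the $N$-site systems converge to it with an error of order $1/N$ plus the quantization error. The smallness thresholds do not depend on $N$, the horizon or the distribution of discount rates. Under integrability conditions that make the index finite, the solution gives an equilibrium, which is the limit of the unique finite-site, finite-horizon equilibria.

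***Keywords***

Nonlinear long-memory process; Environmental index; Time-inconsistent control; Mean-field limit; Spin system

# 1. Introduction

## 1.1 Background and motivation

Benthic algae detach from different parts of a riverbed at different rates, so their total cover decays algebraically. Yoshioka and Hamagami (2026)[1] proposed an index for the long-term impact of such a process. An adversary distorts the decay rates at a relative entropy cost, and damage is discounted by a mixture of exponentials. The problem is time-inconsistent, and the index is an equilibrium value given by an extended Hamilton–Jacobi–Bellman (HJB) system (Björk et al., 2021)[2].

Their solution is affine in the state and requires linear dynamics and linear damage. Realistic growth is nonlinear, as in their own micro–macro model (Yoshioka and Hamagami, 2025)[3]. The conclusion of [1] leaves open nonlinear dynamics, time-periodic environments and other divergences. Its Appendix A2 relates the stochastic finite-site problem to the deterministic infinite-dimensional one formally, and conjectures that the relation extends to more complex dynamics.

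There are two obstacles. The first is a loss of derivatives. The equilibrium feedback depends on the gradient of the index, and the index is assembled from functions transported by that feedback. These functions are not optimal values, so the envelope theorem does not remove the second derivatives from the equations for their gradients. The noise that could compensate vanishes as the number of sites grows. Smooth degenerate problems with no continuous equilibrium are known [4].

The second obstacle is multiplicity. Deterministic infinite-horizon problems can have a continuum of smooth equilibria (Karp, 2007; Ekeland and Lazrak, 2008)[5,6]. An existence theorem alone would therefore not define an index.

Equilibria have been constructed for a fixed finite Markov chain (Huang and Zhou, 2021)[7], in relaxed form for diffusions (Wang et al., 2026)[8], and for linear-quadratic problems in Hilbert spaces (Qian, 2026)[9]. Large-population results concern games among individuals (Mei and Yin, 2019; Bayraktar and Wang, 2023)[10,11] or approximate equilibria of stopping problems (Yu and Yuan, 2023)[12]. We know of no convergence theorem for the exact feedback equilibria of one time-inconsistent decision maker who controls a nonlinear interacting population in continuous time.

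## 1.2 Aim and contribution

We prove such a theorem for analytic coefficients in two cases.

- **Case 1** requires a stable benchmark and small uncertainty aversion. It includes logistic growth of any strength with positive immigration. It also includes the Allee model of [3] whenever that model has no positive steady state.
- **Case 2** allows every uncertainty-aversion constant $c\in(0,1)$, the range used in [1]. The coefficients must be close to linear ones on a complex neighborhood of width greater than $-\ln(1-c)$.

In both cases we obtain a classical solution, a convergence rate and a selection principle (**Theorem 1**). The discount need not be close to exponential, the decay rates may accumulate at zero and at infinity, and the coefficients may depend on time.

The proof measures a function of $N$ spins by all of its mixed differences. A difference of order $k$ is damped by the sum of $k$ flip rates, and this recovers the lost derivative uniformly in $N$. A state-dependent weight handles the transient phase in which the dynamics are not contracting.

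Several ingredients have precedents. The first-order estimate is the Dobrushin-type $M<\varepsilon$ argument (Liggett, 1985)[13]. Absolutely convergent expansions for spin systems appear in Holley and Stroock (1979)[14]. Judd (2004)[15] used analytic functions against the loss of derivatives in a scalar discrete-time problem near exponential discounting. Obtaining a rate by inserting an approximate solution into the $N$-body system is standard in mean-field games (Cardaliaguet et al., 2019)[16].

## 1.3 Structure of this paper

**Section 2** describes the dynamics. **Section 3** defines the index and states the main theorem. **Section 4** applies it to models of benthic algae, and **Section 5** concludes. The proofs are in the **Appendix**.

# 2. Nonlinear long-memory process

## 2.1 Finite-dimensional version

The habitat consists of $N$ sites of equal area, with states $x_j\in\{0,1\}$ and decay rates $r_j>0$. We write $\langle\cdot\rangle$ for the average over sites and $X=\langle x_j\rangle$ for the cover. Site $j$ flips

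$$0\to1\ \text{ at rate } G(t,X),\qquad 1\to0\ \text{ at rate } r_j\phi_jD(t,X)+M(t,X). \tag{1}$$

Here $G$ is growth, $M$ is mortality, and $D$ describes how the cover affects detachment. The factor $\phi_j>0$ is the model distortion, and $\phi\equiv1$ is the benchmark. The damage per unit time is $f(t,X)$.

Fix $a>0$ and let $\mathbb U_a=\{X\in\mathbb C:\operatorname{dist}(X,[0,1])<a\}$. Throughout, $G,M,D,f$ are bounded and continuous on $[0,\infty)\times\mathbb U_a$, holomorphic in $X$, and real for real $X$. For $X\in[0,1]$ we assume $G,M\ge0$ and $D\ge\underline D>0$. The model of [1] is $G=R$, $M=0$, $D=1$, $f=X$.

## 2.2 Finite- to infinite-dimensions

Let $p$ be a probability measure on $(0,\infty)$ with $\int(r+|\ln r|)\,p(\mathrm dr)<\infty$. For $N=\infty$, a state is a measurable function $x:(0,\infty)\to[0,1]$, the bracket $\langle\cdot\rangle$ is the $p$-average, and

$$\partial_tx_t(r)=G(t,X_t)(1-x_t(r))-\big(r\phi_t(r)D(t,X_t)+M(t,X_t)\big)x_t(r),\qquad X_t=\langle x_t\rangle. \tag{2}$$

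Let $\mathsf d$ be the 1-Wasserstein distance for the cost $|\ln(r/r')|+|x-x'|$. We use the same symbol for distributions of rates alone. A finite configuration has an empirical measure $m^N$ of the pairs $(r_j,x_j)$, with first marginal $p_N$. A continuum state $x$ defines the measure $m_x$ under which $r$ has law $p$ and the site is occupied with probability $x(r)$.

A rate vector is called *$\epsilon$-admissible* if

$$N\ge1/\epsilon,\qquad \mathsf d(p_N,p)\le\epsilon,\qquad \langle r_j\rangle\le2\int r\,p(\mathrm dr).$$

The mid-quantile rates of [1] are $\epsilon$-admissible for large $N$. So are independent samples from $p$, almost surely.

## 2.3 Stability of the benchmark

For an interval $J\subset[0,1]$, take suprema and infima over $t\ge0$ and $X\in J$, and set

$$\ell_J(r)=\sup\max\{|G_X|,\,|rD_X+M_X|\},\qquad \gamma_J(r)=\inf\,(rD+G+M),\qquad \Theta(J)=\int\frac{\ell_J}{\gamma_J}\,\mathrm dp .$$

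The number $\Theta(J)$ compares the feedback through the cover with the relaxation of individual sites.

***Definition 1***

*The benchmark is stable if one of the following holds.*

*(a) $G=M=0$ and $\Theta([0,1])<1$.*

*(b) There are a relatively open interval $J\subset[0,1]$, a compact set $J_0\subset J$ and $t_0>0$ such that $\inf_{t,\,X\in J}(G+M)>0$ and $\Theta(J)<1$. Moreover, every solution of (2) with $\phi\equiv1$, started at any time $t$, satisfies $X_{t+t_0}\in J_0$.*

Condition (b) restricts the feedback only where the cover eventually lies. We put $\lambda=0$ if $G=M=0$ and $\lambda=1$ otherwise.

# 3. Environmental index

## 3.1 Control-theoretic formulation

Let $\mu$ be any probability measure on $(0,\infty)$, and let $h(\phi)=\phi\ln\phi-\phi+1$. As in Section 4 of [1], the uncertainty aversion at rate $r$ is $cr$. The objective is

$$\theta(t,x;\phi)=\int\mu(\mathrm d\delta)\,\mathbb E\int_t^\infty e^{-\delta(s-t)}\Big(f(s,X_s)-\frac{D(s,X_s)}{c}\langle x_sh(\phi_s)\rangle\Big)\mathrm ds. \tag{3}$$

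To keep it finite we use the integrability conditions of [1], in the following form:

$$\int\frac{\mu(\mathrm d\delta)}{\delta}<\infty,\qquad\text{or}\qquad G=M=0,\quad f(t,0)=0,\quad\iint\frac{p(\mathrm dr)\mu(\mathrm d\delta)}{\delta+r}<\infty. \tag{4}$$

We consider two cases, each with a reference distortion $\phi^0$.

**Case 1 (weak ambiguity).** The benchmark is stable and $0<c\le c_0$. We set $\phi^0=1$.

**Case 2 (weak nonlinearity).** Let $c\in(0,1)$, $R\ge0$ and $a>\bar y:=-\ln(1-c)$. On $[0,\infty)\times\mathbb U_a$ assume

$$|G-R|,\ |M|,\ |D-1|,\ |f-X|\le\nu\le\nu_0 ,$$

with $G=M=0$ if $R=0$. We set $\phi^0=e^{-y(r)}$, where $y(r)$ is the unique root in $(0,\bar y)$ of

$$y=\big(c-h(e^{-y})\big)\int\frac{r}{\delta+re^{-y}+R}\,\mu(\mathrm d\delta). \tag{5}$$

This is the equilibrium of the linear model found in [1].

We also fix a horizon $T\in(0,\infty]$. The distortion is chosen before $T$ and equals $\phi^0$ afterwards. The problem of [1] has $T=\infty$.

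A *feedback* is a bounded positive function of time, state and site that is continuous in $t<T$. For $N=\infty$ it must also be Lipschitz in $x\in L^1(p)$, uniformly in $(t,r)$. Feedbacks that differ only at empty sites are identified.

***Definition 2***

*A feedback $\hat\phi$ is an equilibrium if*

$$\liminf_{\varepsilon\downarrow0}\frac{\theta(t,x;\hat\phi)-\theta(t,x;\phi_\varepsilon)}{\varepsilon}\ge0$$

*for every $t<T$, every state $x$ and every bounded positive measurable control $\varphi$. Here $\phi_\varepsilon$ uses $\varphi$ on $[t,t+\varepsilon)$ and $\hat\phi$ afterwards. The function $V=\theta(\cdot,\cdot\,;\hat\phi)$ is the environmental index.*

## 3.2 Extended HJB system

For finite $N$, let $\partial_jg=g|_{x_j=1}-g|_{x_j=0}$ and $\nabla_j=N\partial_j$. For $N=\infty$, let $\nabla$ be the variational derivative with respect to $p$. In both settings the unknown is a family $(W_\delta)_{\delta>0}$ satisfying

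$$\delta W_\delta=\partial_tW_\delta+\big\langle\{G(1-x)-(r\phi D+M)x\}\nabla W_\delta\big\rangle+f-\frac Dc\langle xh(\phi)\rangle, \tag{6}$$

$$\phi=\exp\Big(-cr\int\nabla W_\delta\,\mu(\mathrm d\delta)\Big)\quad(t<T),\qquad\phi=\phi^0\quad(t\ge T). \tag{7}$$

For finite $N$ the system is nonlocal in the state. For $N=\infty$ it is a first-order system in infinitely many variables. In the stationary case, the unknowns of [1] are $\Phi=\int W_\delta\,\mu(\mathrm d\delta)$ and $\Psi_\tau=-\int\delta e^{-\delta\tau}W_\delta\,\mu(\mathrm d\delta)$.

## 3.3 Proper solution

***Theorem 1***

*In Case 1 there is $c_0>0$ depending only on $p,G,M,D,f$, and in Case 2 there is $\nu_0>0$ depending only on $c,R,a$, for which the following statements hold. The constants $\epsilon_0,C>0$ are independent of $N$, $T$ and $\mu$, and in Case 1 also of $c$.*

*(i) For every $\epsilon_0$-admissible rate vector, and for $N=\infty$, system (6)–(7) has a solution with*

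$$\delta|W_\delta|+(\delta+r+\lambda)|\nabla W_\delta|\le C. \tag{8}$$

*For $N=\infty$ it is continuously differentiable in the state and in $t\ne T$. If $T=\infty$ and the coefficients are periodic or constant in time, then so is the solution.*

*(ii) Denote these solutions by $(W^N,\phi^N)$ and $(W,\phi)$. For every time, finite configuration $x^N$, site $j$ and continuum state $x$,*

$$\delta\,|W^N_\delta(t,x^N)-W_\delta(t,x)|+|\phi^N_j(t,x^N)-\phi(t,x,r_j)|\le Ce_N,\qquad e_N=\frac1N+\mathsf d(m^N,m_x). \tag{9}$$

*(iii) Under (4), each of these feedbacks is an equilibrium, with index $V=\int W_\delta\,\mu(\mathrm d\delta)$. When $N$ and $T$ are both finite, there is no other equilibrium.*

*(iv) Fix $t$, and let $N,T\to\infty$ in any manner with $e_N\to0$. Then each $W^N_\delta$ converges to the solution with $N=T=\infty$. The distortions converge as well, along sites whose rates converge in $(0,\infty)$. If $\int\delta^{-1}\mu(\mathrm d\delta)<\infty$, the indices converge, and for a common horizon $|V^N-V|\le Ce_N\int\delta^{-1}\mu(\mathrm d\delta)$.*

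***Remark 1*** We do not claim that the infinite-horizon problem has only one equilibrium. Parts (iii) and (iv) single one out, because the approximating problems leave no choice and their equilibria have a limit.

***Remark 2*** In Case 1 the proof uses only that the maximizing distortion is an analytic function $1+O(y)$ of $y=cr\nabla V$, with cost $O(y^2)$. It therefore applies to any strictly convex $h$ that is analytic near 1 and has $h(1)=h'(1)=0<h''(1)$. One replaces $e^{-y}$ in (7) by $(h')^{-1}(-y)$, and the constants then depend on $h$.

# 4. Application

## 4.1 Nonlinear growth

***Proposition 1***

*Let $D=1$, and let $G$ and $M$ be independent of time. The benchmark is stable, for any $p$ as in Section 2.2, in each of the following models.*

*(a) $M=0$, and $G$ is nondecreasing and concave on $[0,1]$ with $G(0)>0$. This includes $G=R_0+R_1X$ for all $R_0>0$ and $R_1\ge0$.*

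*(b) The Allee model of [3], $G=RX^2$ and $M=R\xi(1-X)$ with $R,\xi>0$, provided that it has no positive steady state.*

***Remark 3*** Some stability assumption is needed in Case 1. Suppose that the coefficients are independent of time, $\lambda=1$, and the benchmark has two steady states with different damage. For a stationary solution satisfying (8), equation (6) gives $\delta W_\delta=f+O(c)$ at each steady state. However, (8) bounds the difference of the two values of $W_\delta$ uniformly in $\delta$. These facts are incompatible for small $c$ and $\delta$. For $f=X$, the proviso in (b) is therefore necessary as well as sufficient for Theorem 1(i).

## 4.2 Nonlinear long-memory decay

Without growth and mortality, the cover decays algebraically and the discount may be nonintegrable. The finiteness criterion of [1] persists.

***Proposition 2***

*In Case 1 or 2, let $G=M=0$, $f(t,0)=0$ and $f\ge c_1X$ on $[0,1]$ for some $c_1>0$. Let $p$ and $\mu$ be gamma distributions with shape parameters $\alpha_r$ and $\alpha_\delta$. After $c_0$ or $\nu_0$ is lowered if necessary, the full-cover index $\int W_\delta(t,1)\,\mu(\mathrm d\delta)$ is finite if and only if $\alpha_r+\alpha_\delta>1$. For mid-quantile rates,*

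$$|V^N(t,1)-V(t,1)|=\begin{cases}O(N^{-1}\ln N),&\alpha_\delta>1,\\[2pt] O\big((N^{-1}\ln N)^{(\alpha_r+\alpha_\delta-1)/\alpha_r}\big),&\alpha_r,\alpha_\delta<1<\alpha_r+\alpha_\delta.\end{cases}$$

# 5. Conclusion

For analytic coefficients, the index of [1] extends to nonlinear and seasonal long-memory processes under weak ambiguity with a stable benchmark, and under weak nonlinearity. In both cases it is derived from the stochastic site model, with smallness thresholds that do not depend on the discount.

We have not estimated $c_0$ and $\nu_0$ numerically. The theorem does not cover strong nonlinearity combined with strong ambiguity. It also excludes benchmarks with several steady states, such as supercritical logistic growth without immigration. Remark 3 shows that these require estimates of a different kind.

# Appendix

## A1. Proof of Theorem 1

Constants $C$ have the independence stated in the theorem. In Steps 1–5, $N$ is finite and the rates are $\epsilon$-admissible. In Case 1, $\epsilon$ is chosen in Step 2. In Case 2 any $\epsilon\le1$ will do.

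Set $\gamma_j=r_j+\lambda$, $\kappa_j=r_j/\gamma_j$, and

$$Z_{\delta,j}=\gamma_j\nabla_jW_\delta,\qquad\bar Z_j=\int Z_{\delta,j}\,\mu(\mathrm d\delta).$$

Then (6)–(7), understood in integrated form in $t$, becomes

$$\delta W_\delta-\partial_tW_\delta=f+\langle H_j(Z_{\delta,j},\bar Z_j)\rangle, \tag{10}$$

where

$$H_j(z,\bar z)=\frac{G(1-x_j)-Mx_j}{\gamma_j}\,z-Dx_j\Big(\kappa_j\phi z+\frac{h(\phi)}c\Big).$$

Here $\phi=e^{-c\kappa_j\bar z}$ for $t<T$, and $\phi=\phi^0_j$ otherwise. The first term is absent when $\lambda=0$.

**Step 1: Norms**

For a set $A$ of sites, let $\partial_A=\prod_{j\in A}\partial_j$, and let $x^A$ be $x$ with the sites in $A$ flipped. We write $\gamma_A=\sum_{j\in A}\gamma_j$, and similarly for other rates. Iterating $\partial_j(gg')(x)=\partial_jg(x)\,g'(x)+g(x^{\{j\}})\,\partial_jg'(x)$ gives

$$\partial_A(gg')(x)=\sum_{B\subset A}\partial_Bg(x^{A\setminus B})\,\partial_{A\setminus B}g'(x). \tag{11}$$

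Let $\psi(t,x)$ satisfy $-K\le\psi\le0$ and $|\partial_j\psi|\le K/N$. For radii $\rho_j>0$, put $\rho^A=\prod_{j\in A}\rho_j$ and

$$w_k=\exp\Big(k\psi-\frac{Kk^2}{2N}\Big),\qquad[g]_A=\sup_{t,x}w_{|A|}|\partial_Ag|,\qquad\|g\|=\sum_A\rho^A[g]_A .$$

For $k<N$ we have $e^{-2K}\le w_{k+1}/w_k\le1$. The quadratic term ensures that $w_{k+l}(x)\le w_k(x^S)w_l(x)$ when $|S|=l$. By (11), therefore, $\|gg'\|\le\|g\|\|g'\|$. Also $\|x_j\|,\|1-x_j\|\le1+\rho_j$.

If $g=g(t,X)$ is bounded and holomorphic on $\mathbb U_a$, Cauchy's estimate gives $|\partial_Ag|\le k!(aN)^{-k}\sup|g|$ for $|A|=k$. Since $\sum_{|A|=k}\rho^A\le(N\langle\rho\rangle)^k/k!$,

$$\|g\|\le\frac{\sup|g|}{1-\langle\rho\rangle/a}\qquad\text{when }\langle\rho\rangle<a. \tag{12}$$

To control individual sites, we give large radii to a set $I$ of at most three *tagged* sites:

$$\rho_j(I)=s\,(\omega_j+\sigma N1_{j\in I}).$$

The numbers $s,\sigma>0$ and the weights $\omega_j$ are chosen below. The weights will lie between two positive constants. Write $\|\cdot\|_I$ for the resulting norm, which increases with $I$. For a vector $Y=(Y_j)$ of functions, define

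$$|||Y|||=\max_{|I|\le3}\big\langle\rho_j(I)\|Y_j\|_I\big\rangle .$$

Adding $j$ to the tagged set shows that

$$\|Y_j\|_I\le|||Y|||/(s\sigma)\qquad(|I|\le2). \tag{13}$$

Sorting the terms of (11) by $I'=B\cap I$ gives $\|gg'\|_I\le\sum_{I'\subset I}\|g\|_{I'}\|g'\|_{I\setminus I'}$. One of $I'$ and $I\setminus I'$ has at most one element, so (13) applies to that factor. For componentwise products we obtain

$$|||YY'|||\le\frac8{s\sigma}|||Y|||\,|||Y'|||,\qquad\|\langle Y_j\rangle\|_I+\|\langle x_jY_j\rangle\|_I\le C\big\langle\rho_j(I)\|Y_j\|_I\big\rangle. \tag{14}$$

Finally, for a measurable family $U=(U_\delta)$, let

$$\mathcal N_I(U)=\sup_\delta\Big\{\delta\|U_\delta\|_I+\big\langle\rho_j(I)\|\gamma_j\nabla_jU_\delta\|_I\big\rangle\Big\},\qquad\mathcal N=\max_{|I|\le3}\mathcal N_I .$$

In each case we now construct a linear operator $\mathcal L$ such that $\mathcal LU=g$ has a unique solution of finite norm, and

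$$\mathcal N_I(U)\le C\sup_\delta\|g_\delta\|_I\qquad(|I|\le3). \tag{15}$$

This estimate recovers the lost derivative.

**Step 2: The linear estimate in Case 1**

Let $F_j=G(1-x_j)-(r_jD+M)x_j$. The benchmark generator is $L=\sum_jF_j\partial_j$, and we set $(\mathcal LU)_\delta=(\delta-\partial_t-L)U_\delta$. For each $\delta$ there is a unique bounded solution, and $\delta|U|\le\sup|g|$. We drop the index $\delta$ and prove (15) for every sufficiently small $s$.

*Choice of radii.* Take $J$ from Definition 1, with $J=[0,1]$ in alternative (a). Then $\gamma_J(r)$ is comparable to $r+\lambda$. Put $\hat\ell=\ell_J+\epsilon_1(r+\lambda)$, with $\epsilon_1>0$ so small that $\int\hat\ell/\gamma_J\,\mathrm dp<1$. Choose $C_1\ge1$ with $\ell_{[0,1]}\le C_1\hat\ell$.

If $J=[0,1]$, put $\hat\gamma=\gamma_J$. Otherwise $\lambda=1$, and we put

$$\hat\gamma(r)=\min\{\gamma_J(r),\ (\underline Dr+K_1)/C_1\}.$$

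By dominated convergence, $\omega=\hat\ell/\hat\gamma$ satisfies $\int\omega\,\mathrm dp<1$ for large $K_1$. The function $\omega$ is bounded above and below and is Lipschitz in $\ln r$. Set $\omega_j=\omega(r_j)$. For small $\sigma$ and $\epsilon$ there is a constant $\Theta_1$ with

$$\langle\rho(I)\rangle/s\le\Theta_1<1. \tag{16}$$

*Choice of $\psi$.* If $J=[0,1]$, take $\psi=\chi=0$ and $J_1=[0,1]$. Otherwise choose a compact interval $J_1\subset J$ and a smooth function $\chi$ with values in $[0,1]$ that vanishes near $J_0$ and equals 1 outside $J_1$. Let $X_\tau$ be the cover of the deterministic system $\dot x_j=F_j$ on $[0,1]^N$, started from $x$ at time $t$. Define

$$\psi(t,x)=-K_1\int_t^{t+t_0}\chi(X_\tau)\,\mathrm d\tau.$$

We first check that $\chi(X_{t+t_0})=0$. Couple $p_N$ and $p$ optimally, and run both benchmark systems on the coupling space from the same initial state. The $p$-system has the cover of a solution of (2), because its equation is affine in $x$ given $X$. Using the larger of the two rates as damping gives

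$$|x_\tau-x'_\tau|\le C|\ln(r/r')|+C(1+r\wedge r')\int_t^\tau|X-X'| .$$

Averaging and applying Gronwall's inequality gives $|X-X'|\le C\epsilon$ up to time $t+t_0$. For small $\epsilon$ the claim follows. Differentiating $\psi$ along the flow now yields

$$\partial_t\psi+\sum_jF_j\frac{\partial\psi}{\partial x_j}=K_1\chi(X). \tag{17}$$

Next we bound the derivatives of $\psi$. The variation $v$ of the flow with respect to one initial coordinate solves

$$\dot v_j=-(r_jD+G+M)v_j+(F_j)_X\langle v\rangle .$$

Since $\langle r\rangle$ is bounded, $\frac{\mathrm d}{\mathrm d\tau}\langle|v|\rangle+\underline D\langle r|v|\rangle\le C\langle|v|\rangle$. Hence $\sup\langle|v|\rangle+\int\langle r|v|\rangle\le C/N$ on $[t,t+t_0]$.

The second variation solves the same equation with zero initial value and a source. The mean absolute value of that source is at most $C\langle|v|\rangle\langle(1+r)|v|\rangle$, so the second variation is $O(N^{-2})$ in mean. Thus, for some $K$ independent of $\epsilon$,

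$$-K\le\psi\le0,\qquad|\partial\psi/\partial x_j|\le K/N,\qquad|\partial^2\psi/\partial x_j^2|\le K/N^2. \tag{18}$$

*Differences of order at most $k_0=\lfloor\epsilon N\rfloor$.* Let $1\le k=|A|\le k_0$. Apply $\partial_A$ to the equation, using (11) and $\partial_j\partial_j=0$:

$$(\delta+\Gamma_A-\partial_t-L_A)\partial_AU=\partial_Ag+\sum_j\sum_{\substack{B\subset A\\B\ne\emptyset,\{j\}}}\partial_BF_j(x^{A\setminus B})\,\partial_j\partial_{A\setminus B}U. \tag{19}$$

Here

$$L_A=\sum_{j\notin A}F_j(x^A)\partial_j,\qquad\Gamma_A=-\sum_{j\in A}\partial_jF_j(x^{A\setminus\{j\}}).$$

The operator $L_A$ is a Markov generator. The quantity $-\partial_jF_j$ is the sum of the two flip rates of site $j$.

We use $1/w_k$ as a barrier. We claim that

$$w_k(-\partial_t-L_A)(1/w_k)\ge kK_1\chi(X)-C\epsilon\gamma_A. \tag{20}$$

This is trivial when $\psi=0$. Otherwise $\gamma_A\ge k$, and the total flip rate is $O(N)$. Expanding the exponential, the left side equals $k(\partial_t\psi+L_A\psi)+O(k^2/N)$. By (18), $L_A\psi$ differs from the sum in (17) by three errors:

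- $O(1/N)$ from replacing derivatives by differences;
- $O(k/N)$ from the shift $x\mapsto x^A$;
- $O(\gamma_A/N)$ from omitting the sites in $A$.

Since $k/N\le\epsilon$, this proves (20).

Suppose that $X\in J_1$. For small $\epsilon$, all covers occurring in the coefficients of (19) lie in $J$. Then $\Gamma_A\ge\hat\gamma_A-C\epsilon\gamma_A$, and $|\partial_iF_j|\le\hat\ell_j/N$ for $i\ne j$.

Suppose instead that $X\notin J_1$. Then $\chi=1$, so $\Gamma_A+kK_1\chi\ge C_1\hat\gamma_A$, while $|\partial_iF_j|\le C_1\hat\ell_j/N$. The damping and the coupling have grown by the same factor.

The comparison principle for bounded solutions of (19) therefore gives

$$\Big(\frac\delta{C_1}+(1-C\epsilon)\hat\gamma_A\Big)[U]_A\le[g]_A+\sum_{i\in A}\sum_{j\notin A}\frac{\hat\ell_j}N[U]_{(A\setminus i)\cup j}+\sum_{\substack{B\subset A\\|B|\ge2}}\ \sum_{j\notin A\setminus B}\sup|\partial_BF_j|\,[U]_{(A\setminus B)\cup j}. \tag{21}$$

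In the last sum we used that $w_k$ decreases in $k$.

Multiply (21) by $\rho^A$, where $\rho=\rho(I)$, and sum over $1\le|A|\le k_0$. Every set $S$ indexing $[U]$ on the right also has $1\le|S|\le k_0$. Let $\Sigma=\sum_{1\le|S|\le k_0}\hat\gamma_S\rho^S[U]_S$.

By (16) and $\rho_j\ge s\hat\ell_j/\hat\gamma_j$, the second term contributes at most

$$\sum_S\rho^S[U]_S\sum_{j\in S}\frac{\hat\ell_j\langle\rho\rangle}{\rho_j}\le\Theta_1\Sigma.$$

For the third term, the estimate leading to (12) gives

$$\sum_{|B|\ge2}\rho^B\sup|\partial_BF_j|\le C\gamma_j\big(\langle\rho\rangle^2+\rho_j\langle\rho\rangle\big)\le Cs\gamma_j\rho_j .$$

It therefore contributes at most $Cs\Sigma$. For small $\epsilon$ and $s$ both contributions are absorbed by the left side, and

$$\sum_{1\le|A|\le k_0}(\delta+\gamma_A)\rho^A[U]_A\le C\|g\|_I. \tag{22}$$

*Differences of higher order.* For $j\in A$ we have $[U]_A\le2^{|A|-1}e^{2K}[U]_{\{j\}}$. Moreover,

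$$\sum_{|B|\ge k_0}2^{|B|}\rho^B\le e^{-k_0}\prod_l(1+2e\rho_l)\le\exp\big(-k_0+2eN\langle\rho\rangle\big)\le1$$

once $s\le\epsilon/(4e)$. The terms with $|A|>k_0$ thus sum to at most $e^{2K}$ times the terms of (22) with $|A|=1$. Since

$$\big\langle\rho_j\|\gamma_j\nabla_jU\|_I\big\rangle\le e^{2K}\sum_A\gamma_A\rho^A[U]_A,$$

estimate (15) follows for every $s$ in some interval $(0,s_0]$.

**Step 3: The linear estimate in Case 2**

*The reference solution.* In this step a bar denotes the $\mu$-average, except in $\bar y$. For $y\in[0,\bar y]$ and $\phi=e^{-y}$, put

$$\pi_\delta=\frac{r\phi}{\delta+r\phi+R}\in(0,1),\qquad\beta=\frac{c-h(\phi)}\phi=1+y-(1-c)e^y\in(0,1+y].$$

Equation (5) reads $y=\beta\bar\pi$. Its right side exceeds $y$ at $y=0$ and is smaller than $y$ at $y=\bar y$. At any root, $\bar\pi\ge y/(1+y)$, and hence

$$\beta\bar\pi(1-\bar\pi)\le\frac y{1+y}\le\vartheta:=\frac{\bar y}{1+\bar y}<1. \tag{23}$$

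At a root, the $y$-derivative of $\beta\bar\pi$ is $\beta\operatorname{Var}_\mu(\pi)$, which is at most $\vartheta$ by (23). The derivative in $\ln r$ lies in $[0,y]$. The root is therefore unique, and it is Lipschitz in $\ln r$ uniformly in $\mu$.

For the linear coefficients and any $T$, equation (10) has the solution of [1]:

$$W^0_\delta=\langle b_\delta(r_j)x_j\rangle+\frac R\delta\langle b_\delta(r_j)\rangle,\qquad b_\delta=\frac{1-h(\phi^0)/c}{\delta+r\phi^0+R}.$$

The constants $Z^0_{\delta,j}=\gamma_jb_\delta(r_j)$ are uniformly bounded and Lipschitz in $\ln r_j$.

Let $\mathcal L$ be the linearization of (10), with linear coefficients, at $W^0$:

$$(\mathcal LU)_\delta=(\delta-\partial_t-L^0)U_\delta-1_{t<T}\sum_jx_jq_{\delta,j}\,\overline{\partial_jU},\qquad q_{\delta,j}=r_j\phi^0_j\beta_j(\pi_{\delta,j}-\bar\pi_j).$$

Here $L^0$ generates independent sites with flip rates $R$ and $r_j\phi_j^0$. Their sum $\gamma_j^0$ is comparable to $\gamma_j$. The semigroup $P_\tau$ of $L^0$ satisfies

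$$\partial_AP_\tau=e^{-\gamma^0_A\tau}P_\tau\partial_A. \tag{24}$$

*Cancellation across discount rates.* The function $\pi-\bar\pi$ has mean zero, and $(\pi-\bar\pi)_+\le(1-\bar\pi)\pi$. Since $0\le e^{-\delta\tau}\le1$, inequality (23) gives

$$\Big|\int e^{-\delta\tau}q_{\delta,j}\,\mu(\mathrm d\delta)\Big|\le\vartheta\gamma_j^0\qquad(\tau\ge0). \tag{25}$$

Take $\psi=0$, $K=0$ and $\omega_j=1$. Choose $s=s_0>\bar y$ and $\sigma>0$ with $s(1+3\sigma)<a$. For nonempty $A$ put $u_A=\overline{\partial_AU}$, and let

$$\mathcal E(U)=\sum_{A\ne\emptyset}\gamma_A^0\rho^A\sup|u_A|\le C\mathcal N_I(U).$$

Given $U$, let $U^+$ be the family of bounded solutions of

$$(\delta-\partial_t-L^0)U^+_\delta=g_\delta+1_{t<T}\sum_jx_jq_{\delta,j}u_{\{j\}} .$$

The difference $\partial_A(x_ju_{\{j\}})$ equals $u_A$ for $j\in A$, and $x_ju_{A\cup j}$ otherwise. Write $U^+_\delta$ as a time integral against $e^{-\delta\tau}P_\tau$, and average over $\delta$. By (24) and (25),

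$$\gamma_A^0\sup|u_A^+|\le\overline{[g]_A}+\vartheta\gamma_A^0\sup|u_A|+\vartheta\sum_{j\notin A}\gamma_j^0\sup|u_{A\cup j}|.$$

Multiplying by $\rho^A$ and summing gives

$$\mathcal E(U^+)\le\sup_\delta\|g_\delta\|_I+\vartheta(1+1/s)\,\mathcal E(U).$$

The factor $\vartheta(1+1/s)$ is less than 1 precisely because $s>\bar y$. Also, (24) and $|q_{\delta,j}|\le(1+\bar y)\gamma^0_j$ give $\mathcal N_I(U^+)\le C(\sup_\delta\|g_\delta\|_I+\mathcal E(U))$. Iteration of $U\mapsto U^+$ therefore converges to the unique solution of $\mathcal LU=g$, and (15) holds.

**Step 4: The finite-dimensional solution and its stability**

In Case 1 put $W^0=Z^0=0$. In both cases, write (10) as $\mathcal LU=Q(U)$ with $U=W-W^0$, and use the norms with $s=s_0$. By (12) and (14), power series in $Z$ and $\bar Z$ can be estimated term by term, uniformly in $N$.

In Case 1,

$$Q(U)_\delta=f+D\big\langle x_j\{\kappa_j(1-\phi_j)Z_{\delta,j}-h(\phi_j)/c\}\big\rangle.$$

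We have $1-e^{-y}=O(y)$ and $h(e^{-y})=O(y^2)$, and both functions are entire. On any fixed $\mathcal N$-ball, $Q-f$ and its Lipschitz constant are therefore $O(c)$.

In Case 2, $Q$ is a second-order Taylor remainder plus terms containing one of the factors $G-R$, $M$, $D-1$, $f-X$. Thus $Q(0)=O(\nu)$, and the Lipschitz constant on the ball of radius $b'\le1$ is $O(\nu+b')$.

By (15), for small $c_0$ or $\nu_0$ the map $\mathcal L^{-1}Q$ is a contraction of a fixed closed ball. Its fixed point satisfies $\mathcal N(W)\le C$, and in Case 2 also $\mathcal N(W-W^0)\le C\nu$.

The fixed point is the limit of the iterates started from $U=0$. It is therefore invariant under relabeling of the sites. For $T=\infty$ it also inherits any invariance of the coefficients under time shifts. Tagging sites gives (8), as well as

$$\delta|\partial_iW_\delta|+|\partial_iZ_{\delta,j}|\le C/N. \tag{26}$$

To compare different systems, we need a norm that does not depend on the rates. Let $\|\cdot\|_I^\circ$ be the norm with $\psi=0$, $K=0$, $\omega_j=1$ and $s=s_1$. In Case 2, set $s_1=s_2=s_0$. In Case 1, set

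$$s_1=s_0e^{-2K}\min(1,\inf\omega),\qquad s_2=s_1/\max(1,\sup\omega).$$

Then $\|\cdot\|_I^\circ$ is at most the original norm with $s=s_0$ and at least the original norm with $s=s_2$. By (13),

$$\|Z_{\delta,j}-Z^0_{\delta,j}\|_I^\circ\le b/2\qquad(|I|\le2). \tag{27}$$

In Case 1, $b$ is a fixed constant. In Case 2 it can be taken as small as we wish by lowering $\nu_0$.

*Stability.* Fix a site $i$. Let $\hat W$ have finite norm and solve (10) with an additional source $E_\delta$. Assume that $\|\hat Z_{\delta,j}-Z^0_{\delta,j}\|^\circ_{\{i\}}\le b$ for all $\delta$ and $j$. Then

$$\delta|W_\delta-\hat W_\delta|+|Z_{\delta,i}-\hat Z_{\delta,i}|\le C\sup_\delta\|E_\delta\|^\circ_{\{i\}}. \tag{28}$$

To see this, subtract the two equations and apply (15) with $I=\{i\}$ and $s=s_2$. By the algebra property and the bounds on $Z_j$ and $\hat Z_j$, the difference of the $Q$-terms is at most $\mathcal N_{\{i\}}(W-\hat W)$ times a small factor. That factor is $O(c)$ in Case 1 and $O(\nu+b)$ in Case 2, so the difference is absorbed.

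**Step 5: Comparison of two finite systems**

*Cloning.* Replace each site by $n$ clones with the same rate, and let $W'$ be the solution for these $nN$ sites. A *substitution* $\Pi'$ sets each clone of each site $j$ equal to $x_j$ or to a constant in $\{0,1\}$. Let $\Pi$ be the substitution that uses no constants.

By telescoping, $\partial_j\Pi'g$ is a sum of substitutions of the functions $\partial_ug$, over clones $u$ of $j$. Hence

$$\sup|\partial_A\Pi'g|\le\sum_{A'}\sup|\partial_{A'}g|,$$

where $A'$ contains one clone of each site in $A$. If the tag is placed on a uniformly chosen clone of $i$, each clone has mean radius $s_1(1+\sigma N)$. This is the radius of the tagged site $i$ in the original system. It follows that

$$\|\Pi'g\|^\circ_{\{i\}}\le\max_u\|g\|^\circ_{\{u\}}. \tag{29}$$

Put $\hat W=\Pi W'$. Then $\hat Z_{\delta,j}$ is an average of substitutions of $Z'_{\delta,u}$ over the clones $u$ of $j$. By (27) and (29), it satisfies the hypothesis of (28).

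By symmetry, $\tilde Z_{\delta,j}:=\Pi Z'_{\delta,u}$ is the same for all clones $u$ of $j$. Since $\Pi$ preserves the cover, $\hat W$ satisfies (10) exactly with $\tilde Z$ in place of $\hat Z$.

We can pass from each substitution in $\hat Z_{\delta,j}$ to $\Pi$ by changing the clones $v$ of $j$ one at a time. Each change contributes $x_j$ or $x_j-1$ times a substitution of $\partial_vZ'_{\delta,u}$. By (27) with $v$ tagged and by (29), that substitution has norm $O(1/(nN))$. Therefore

$$\|\hat Z_{\delta,j}-\tilde Z_{\delta,j}\|^\circ_{\{i\}}\le C/N\quad(j\ne i),\qquad\|\hat Z_{\delta,i}-\tilde Z_{\delta,i}\|^\circ_\emptyset\le C/N .$$

The source is $E=\langle H_j(\tilde Z_j)-H_j(\hat Z_j)\rangle$. Its terms with $j\ne i$ contribute $O(1/N)$ in total to $\|E\|^\circ_{\{i\}}$. The term $j=i$ is $O(N^{-2})$ in $\|\cdot\|^\circ_\emptyset$, and $\|\cdot\|^\circ_{\{i\}}\le(1+\sigma N)\|\cdot\|_\emptyset^\circ$. Thus $\|E_\delta\|^\circ_{\{i\}}\le C/N$. By (28), for any clone $u$ of any site $i$,

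$$\delta|W_\delta-\Pi W'_\delta|+|Z_{\delta,i}-\Pi Z'_{\delta,u}|\le C/N, \tag{30}$$

uniformly in $n$.

*Changing the rates.* Now let $W'$ be the solution for the same $N$ and rates $r'_j$. Suppose first that all $\tau_j=|\ln(r_j/r_j')|$ are small, and insert $\hat W=W'$ into the equation for the rates $r_j$. Then $\hat Z_j=(\gamma_j/\gamma'_j)Z'_j$ satisfies the hypothesis of (28).

Given its other arguments, $H_j$ is affine in $x_j$ and Lipschitz in $\ln r_j$. Hence

$$\|E_\delta\|^\circ_{\{i\}}\le C\big\langle(1+\sigma N1_{j=i})\tau_j\big\rangle,$$

and (28) gives

$$\delta|W_\delta-W'_\delta|+|Z_{\delta,i}-Z'_{\delta,i}|\le C(\langle\tau\rangle+\tau_i). \tag{31}$$

For general $\tau_j$, divide the path $r_j^{1-\zeta}(r'_j)^\zeta$, $0\le\zeta\le1$, into small steps and add the estimates. This proves (31) whenever the path stays $\epsilon$-admissible. The bound on $\langle r\rangle$ is preserved along the path by convexity.

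*Two arbitrary systems.* Let $\epsilon_0=\epsilon/2$. Take two configurations with $\epsilon_0$-admissible rates, sizes $N,N'$ and empirical measures $m,m'$. Put $e=\mathsf d(m,m')+1/N+1/N'$. We claim that, evaluated at these configurations,

$$\delta|W_\delta-W'_\delta|\le Ce,\qquad|Z_{\delta,i}-Z'_{\delta,i'}|\le C\big(e+|\ln(r_i/r'_{i'})|\big). \tag{32}$$

By (8), we may assume that the right side of the inequality being proved is small. Clone both systems to $NN'$ sites using (30), and match their sites optimally.

For the first inequality, tag a site with $\tau_i\le\langle\tau\rangle$. For the second, rematch one clone of $i$ with one clone of $i'$, at an additional cost $O(1/(NN'))$, and tag that clone. In either case the path between the matched rates is $\epsilon$-admissible. Change the rates by (31), and then the spins by (26). This proves (32).

**Step 6: The infinite-dimensional solution**

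Given a state $x$ and $r>0$, take admissible configurations with $\mathsf d(m^N,m_x)\to0$ and $N\to\infty$ that contain a site of rate $r$. By (32), the limits

$$W_\delta(t,x)=\lim W^N_\delta,\qquad Z_\delta(t,x,r)=\lim Z^N_{\delta,i}$$

exist uniformly in $t$ and do not depend on the approximating sequence. They are continuous in $t$.

Since $\mathsf d(m_x,m_{x'})\le\|x-x'\|_{L^1(p)}$, the function $Z_\delta$ is uniformly Lipschitz in $x\in L^1(p)$ and in $\ln r$. Define $\nabla W_\delta=Z_\delta/(r+\lambda)$, and define $\phi$ by (7). The bound (8) passes to the limit, and (32) gives (9).

We check that $\nabla W_\delta$ is the variational derivative. Draw independent triples $(r_j,x_j,x'_j)$, with $r_j$ of law $p$ and occupation probabilities $x(r_j)$ and $x'(r_j)$. Replace $x_j$ by $x'_j$ for $j=1,\dots,N$ in turn. The total increment of $W^N_\delta$ is $\langle(x'_j-x_j)\nabla_jW^N_\delta\rangle$, evaluated at the intermediate configurations.

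The empirical measure after $j$ replacements approaches $m_{x+(j/N)(x'-x)}$, uniformly in $j$. Since $|\nabla_jW_\delta^N|\le C/\delta$, estimate (32) and the law of large numbers give

$$W_\delta(t,x')-W_\delta(t,x)=\int_0^1\big\langle(x'-x)\,\nabla W_\delta(t,x+\zeta(x'-x),\cdot)\big\rangle\,\mathrm d\zeta .$$

The function $H$ is bounded and continuous on the relevant range, and it is affine in the spin. The time-integrated form of (10) therefore passes to the limit. Its integrand is continuous for $t\ne T$, so (6) holds classically. This proves (i) and (ii).

**Step 7: Verification, uniqueness and selection**

*Verification.* For $N=\infty$, the closed-loop equation (2) has a unique solution. To construct it, freeze a path in the coefficients and solve the linear equation for each $r$. This map is a contraction in $C([t,t+\tau];L^1(p))$ for a fixed small $\tau$, because $\phi$ is Lipschitz and $\int r\,\mathrm dp<\infty$.

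Along any trajectory with bounded distortion, $|\partial_tx_t(r)|\le C(1+r)$, so the chain rule applies to $W_\delta$. For finite $N$ we use Dynkin's formula instead. In both settings, (6) shows that $W_\delta$ is the payoff of $\phi$ under the discount rate $\delta$.

Under the first alternative in (4), $W_\delta$ is $\mu$-integrable by (8). Under the second, the running payoff is $O(X)$ and $\phi$ is bounded below. Hence

$$|W_\delta|\le C\big\langle(\delta+r)^{-1}\big\rangle, \tag{33}$$

which is again integrable. Thus $V=\theta(\cdot,\cdot\,;\phi)$.

Put $\mathsf H(\varphi,P)=-D\langle x(r\varphi P+h(\varphi)/c)\rangle$. This is affine in $P$ and is maximized at $\varphi=e^{-crP}$. The chain rule along the perturbed trajectory gives

$$\theta(\phi_\varepsilon)-\theta(\phi)=\int\mu(\mathrm d\delta)\,\mathbb E\int_t^{t+\varepsilon}e^{-\delta(s-t)}\big\{\mathsf H(\varphi,\nabla W_\delta)-\mathsf H(\phi,\nabla W_\delta)\big\}\,\mathrm ds. \tag{34}$$

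By (8), the expression in braces is bounded uniformly in $\delta$. By (7), its $\mu$-average is nonpositive. Hence (34) is at most a constant times $\varepsilon\int(1-e^{-\delta\varepsilon})\mu(\mathrm d\delta)$, which is $o(\varepsilon)$. So $\phi$ is an equilibrium.

*Uniqueness.* Let $N,T<\infty$, and let $\phi'$ be any equilibrium, with discounted payoffs $W'_\delta$. By (4), $\sup_{t\le T,\,x}|W'_\delta|$ is $\mu$-integrable. Formula (34) holds for $\phi'$. Dividing it by $\varepsilon$ and letting $\varepsilon\downarrow0$ shows that $\phi'$ satisfies (7) at occupied sites.

The two families of payoffs agree at time $T$. Subtracting their equations, we find that

$$u(t)=\int\max_x|W_\delta-W'_\delta|(t,x)\,\mu(\mathrm d\delta)$$

satisfies $u(t)\le C'\int_t^Tu$ for some finite $C'$. Hence $u=0$ and $\phi'=\phi$. This proves (iii).

*Selection.* Fix a finite system and let $T\to\infty$. The functions $W_\delta$ are locally bounded and locally Lipschitz in $(t,\delta)$, uniformly in $T$. This follows from (10) and from their representation as discounted payoffs.

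By (8) and bounded convergence, every locally uniform limit solves (10) with $T=\infty$. It also lies in the closed ball of Step 4, so it is the fixed point. Thus the solutions converge as $T\to\infty$ for each finite system.

Estimate (9) is uniform in $T$, so the joint limit exists and is the solution with $N=T=\infty$. Integrating (8) and (9) against $\mu$ gives the remaining assertions of (iv). □

## A2. Proofs of the propositions

***Proof of Proposition 1***

In both models $G_X\ge0$ and $M_X\le0$, so the benchmark flow preserves the pointwise order of states. The solutions started from $x\equiv0$ and $x\equiv1$ are monotone in time and converge to steady states. They enclose every other solution.

If the steady state is unique, with cover $X^*$, all covers therefore converge to $X^*$ uniformly. It then suffices to check that $(G+M)(X^*)>0$ and $\Theta(\{X^*\})<1$. Both conditions persist on a small interval around $X^*$.

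In (a), steady covers solve

$$X=\int\frac{G(X)}{r+G(X)}\,p(\mathrm dr).$$

The right side is concave and positive at zero, so the root is unique. At this root, concavity gives

$$\Theta(\{X^*\})=\frac{X^*G'(X^*)}{G(X^*)}\le1-\frac{G(0)}{G(X^*)}<1.$$

In (b), $X^*=0$ and $(G+M)(0)=R\xi>0$. Moreover, $\Theta(\{0\})=\int R\xi/(r+R\xi)\,p(\mathrm dr)<1$. □

***Proof of Proposition 2***

In Case 1, $h(\phi)/c=O(c)$. In Case 2, $\phi=\phi^0+O(\nu)$, $f=(1+O(\nu))X$ and $h(\phi^0)\le h(1-c)<c$. After the threshold is lowered, the running payoff lies between $X/C$ and $CX$ in both cases.

Starting from full cover, $e^{-Cr\tau}\le x_{t+\tau}(r)\le e^{-r\tau/C}$. Thus $W_\delta(t,1)$ is comparable to $\int(\delta+r)^{-1}p(\mathrm dr)$. With scale parameters $\beta_r$ and $\beta_\delta$,

$$\iint\frac{p(\mathrm dr)\mu(\mathrm d\delta)}{\delta+r}=\int_0^\infty(1+\beta_r\tau)^{-\alpha_r}(1+\beta_\delta\tau)^{-\alpha_\delta}\,\mathrm d\tau,$$

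which is finite exactly when $\alpha_r+\alpha_\delta>1$.

The logarithm of the gamma quantile function is monotone and is $O(|\ln u|+|\ln(1-u)|)$. Summing its oscillations over the interior cells and integrating over the two end cells gives $e_N=O(N^{-1}\ln N)$. For $\alpha_\delta>1$, Theorem 1(iv) gives the first rate.

For mid-quantile rates, $\langle g(r_j)\rangle\le2\int g\,\mathrm dp$ for every monotone $g\ge0$. When $\alpha_r<1$, estimates (9) and (33) therefore give

$$|W_\delta^N(t,1)-W_\delta(t,1)|\le C\min\{e_N/\delta,\ \delta^{\alpha_r-1}\}.$$

Integrating against $\mu$ and splitting at $\delta=e_N^{1/\alpha_r}$ gives the second rate. □
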